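# A Three-Point Proof of Convergence for the Alternating Direction Method of Multipliers on Nonlinear Constrained Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear alternating direction method of multipliers (NL-ADMM) of Xiong and Xu, which solves two-block convex problems coupled by convex inequalities and affine equalities. We give a short proof of its convergence and ergodic $\mathcal O(1/k)$ rate under the original assumptions, with two independent dual step sizes below the golden ratio. The proof treats the primal updates as a pair of alternating projections. One elementary three-point inequality produces a telescoping sum, and both results are read off from that sum. The resulting rate constant is never larger than the one the original argument yields. The constant printed in the original theorem omits an initial term, and two scalar examples show that each of its three bounds can fail without a correction.

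## 1. Introduction

Distributed optimization problems often have a separable cost and a nonlinear constraint that is shared among the workers. Xiong and Xu [16] model them as
$$
\min_{x\in\mathbb R^{n_1},\,y\in\mathbb R^{n_2}} f(x)+g(y),\quad\text{s.t.}\quad h(x)\le By,\quad Ax+Cy=d. \tag{1.1}
$$
Here $f$ and $g$ are proper, closed and convex, every component of $h:\mathbb R^{n_1}\to\mathbb R^{m_1}$ is convex, $d\in\mathbb R^{m_2}$, and $A,B,C$ are matrices of compatible sizes. No differentiability or rank condition is imposed.

### 1.1. Motivating Applications

A shared budget $\sum_j h_j(x_j)\le0$ can be split into local budgets $h_j(x_j)\le y_j$ with $\sum_j y_j=0$. This puts resource allocation in the form (1.1). Adding consensus equalities covers constrained learning with distributed data. Both applications are developed in [16].

### 1.2. Algorithm

Let $\varphi=(1+\sqrt5)/2$.

**Algorithm 1 (NL-ADMM [16]).** Fix $y^0$, $u_1^0\ge0$, $u_2^0$, penalties $\beta_1,\beta_2>0$, and step sizes $\gamma_1,\gamma_2\in(0,\varphi)$. For $k=0,1,\dots$, compute
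$$
\begin{aligned}
x^{k+1}&\in\arg\min_x\ f(x)+\tfrac{\beta_1}2\big|[h(x)-By^k+u_1^k]_+\big|^2+\tfrac{\beta_2}2\big|Ax+Cy^k-d+u_2^k\big|^2,\\
s^{k+1}&=[-h(x^{k+1})+By^k-u_1^k]_+,\\
y^{k+1}&\in\arg\min_y\ g(y)+\tfrac{\beta_1}2\big|h(x^{k+1})+s^{k+1}-By+u_1^k\big|^2+\tfrac{\beta_2}2\big|Ax^{k+1}+Cy-d+u_2^k\big|^2,\\
u_1^{k+1}&=u_1^k+\gamma_1\big(h(x^{k+1})+s^{k+1}-By^{k+1}\big),\\
u_2^{k+1}&=u_2^k+\gamma_2\big(Ax^{k+1}+Cy^{k+1}-d\big).
\end{aligned}
$$

As in [16], the results concern a sequence generated by the algorithm, so the minima are understood to be attained. Any minimizers may be chosen.

### 1.3. Contributions

We reprove the two main results of [16], its Theorems 3.3 and 3.4, without invoking any convergence theorem. The argument is simpler in three places.

- **The nonlinearity.** We absorb $h$ into a convex set before the analysis begins. This removes the subdifferential chain rule and the sign argument that accompanies it, and it lets one lemma handle both primal updates.
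- **The one-step estimate.** We keep the multiplier frozen at $u^k$ and express optimality through squared distances. The distance left over by the first update then cancels against the second update, as it does for alternating projections. This replaces the successive rearrangements of cross terms in [16, Lemma 3.1].
- **The passage to the limit.** Feasibility and objective convergence both follow because the terms of one convergent series tend to zero. We need neither the Robbins–Siegmund theorem nor separate upper and lower limit arguments. The rate comes from the same sum.

We also correct the constant in [16, Theorem 3.4]; see Remark 3.7 and Section 4.

### 1.4. Notations

We write $|\cdot|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part, and $\iota_S$ for the indicator function of $S$. The set $\partial h(x)$ consists of the matrices whose $j$th row is a subgradient of $h_j$ at $x$. For pairs $v=(v_1,v_2)$ and $w=(w_1,w_2)$ in $\mathbb R^{m_1}\times\mathbb R^{m_2}$, put
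$$
\langle v,w\rangle=\beta_1v_1^\top w_1+\beta_2v_2^\top w_2,\qquad \|v\|^2=\langle v,v\rangle,\qquad \Gamma v=(\gamma_1v_1,\gamma_2v_2).
$$
For a self-adjoint operator $P$, such as $\Gamma$, we write $\|v\|_P^2=\langle v,Pv\rangle$.

## 2. Related Work

ADMM originates with Glowinski and Marrocco [10] and Gabay and Mercier [8]; see [2] for a survey. We discuss only the work that bears on our proof.

### 2.1. Linear constrained problems

The step size range $(0,\varphi)$ goes back to Fortin and Glowinski [7], and Chen, Sun and Toh [5] give a treatment without rank conditions. Our energy is the block version of this classical one, and the comparison of two consecutive $y$-updates is also taken from that analysis. What differs here is the derivation of the energy inequality from distances.

He and Yuan [13] prove an ergodic rate for the unit step size. Lu and Yang [14] give a very short proof of it through a proximal point interpretation, but that argument does not treat other step sizes. Gonçalves, Melo and Monteiro [11] cover $(0,\varphi]$ by way of a hybrid proximal extragradient framework. Gu and Yang [12] show that the conventional energy can lose monotonicity beyond $\varphi$. These results use a single dual step size, whereas Algorithm 1 allows $\gamma_1\ne\gamma_2$.

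Our main tool is the three-point inequality for proximal steps; see Chen and Teboulle [4]. We chain it in the way that is familiar from alternating projections [6]. The conversion of a Lagrangian estimate into objective and feasibility bounds is standard [1, Theorem 3.60] and is also used in [16].

### 2.2. Nonlinear constrained problems

The closest work is [16], to which the algorithm and both theorems are due. Giesen and Laue [9] earlier proposed a different extension of ADMM to convex inequality constraints. The convex set in Section 3.1 is the usual epigraphical construction of Lagrangian duality [3, Section 5.3]. Studying ADMM through the values of the constraint maps is also an established device; see, for example, [15].

## 3. Convergence Analysis

We work under the same assumption as [16].

**Assumption 1 (Existence of a KKT point).** Some $(x^*,y^*,u_1^*,u_2^*)$ satisfies
$$
\begin{gathered}
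0\in\partial f(x^*)+\beta_1\partial h(x^*)^\top u_1^*+\beta_2A^\top u_2^*,\qquad
0\in\partial g(y^*)-\beta_1B^\top u_1^*+\beta_2C^\top u_2^*,\\
h(x^*)\le By^*,\qquad Ax^*+Cy^*=d,\qquad u_1^*\ge0,\qquad (u_1^*)^\top\big(h(x^*)-By^*\big)=0.
\end{gathered}
$$

Write $\Delta(x,y)=f(x)+g(y)-f(x^*)-g(y^*)$ and $\Delta^k=\Delta(x^k,y^k)$.

### 3.1. Reformulations

Define a set $Z$ and a linear map $D$ by
$$
Z=\{(x,a):\ x\in\operatorname{dom}f,\ a_1\ge h(x),\ a_2=Ax-d\},\qquad Dy=(By,-Cy).
$$
The set $Z$ is convex, and it contains $(x^*,b^*)$, where $b^*=Dy^*$. For $(x,a)\in Z$, the residual $r=a-Dy$ controls the constraint violation:
$$
\big|[h(x)-By]_+\big|\le|r_1|,\qquad Ax+Cy-d=r_2. \tag{3.1}
$$

Set
$$
a^k=\big(h(x^k)+s^k,\ Ax^k-d\big),\qquad b^k=Dy^k,\qquad r^k=a^k-b^k,\qquad u^k=(u_1^k,u_2^k).
$$
For any vector $t$, the minimum of $|t+s|^2$ over $s\ge0$ equals $|[t]_+|^2$ and is attained at $s=[-t]_+$. After expanding the squares and discarding constants, Algorithm 1 therefore reads
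$$
\begin{aligned}
(x^{k+1},a^{k+1})&\in\arg\min_{(x,a)\in Z}\ f(x)+\langle u^k,a\rangle+\tfrac12\|a-b^k\|^2,\\
y^{k+1}&\in\arg\min_{y\in\operatorname{dom}g}\ g(y)-\langle u^k,Dy\rangle+\tfrac12\|Dy-a^{k+1}\|^2,\\
u^{k+1}&=u^k+\Gamma r^{k+1}.
\end{aligned} \tag{3.2}
$$

### 3.2. Convergence results

Both primal updates in (3.2) obey the following form of the Pythagorean inequality for projections.

**Lemma 3.1 (Three-point inequality).** *Let $\psi$ be a real-valued convex function on a convex set $S$, and let $L$ be linear. If $z^+$ minimizes $\Psi(z)=\psi(z)+\frac12\|Lz-c\|^2$ over $S$, then*
$$
\Psi(z^+)+\tfrac12\|Lz-Lz^+\|^2\le\Psi(z)\qquad\text{for all }z\in S.
$$

*Proof.* For $0<t<1$,
$$
\Psi(z^+)\le\Psi\big((1-t)z^++tz\big)\le(1-t)\Psi(z^+)+t\Psi(z)-\tfrac{t(1-t)}2\|Lz-Lz^+\|^2.
$$
Subtract $(1-t)\Psi(z^+)$, divide by $t$, and let $t\to0$. ∎

Apply the lemma to (3.2). For $k\ge0$, $(x,a)\in Z$, $y\in\operatorname{dom}g$ and $b=Dy$, it gives
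$$
f(x^{k+1})-f(x)+\langle u^k,a^{k+1}-a\rangle\le\tfrac12\big(\|a-b^k\|^2-\|a-a^{k+1}\|^2-\|a^{k+1}-b^k\|^2\big), \tag{3.3}
$$
$$
g(y^{k+1})-g(y)-\langle u^k,b^{k+1}-b\rangle\le\tfrac12\big(\|b-a^{k+1}\|^2-\|b-b^{k+1}\|^2-\|r^{k+1}\|^2\big). \tag{3.4}
$$

For true alternating projections, the second leg of the path $b^k\to a^{k+1}\to b^{k+1}$ is no longer than the first. Here this holds up to an error that vanishes when $\Gamma=I$.

**Lemma 3.2.** *For every $k\ge1$,*
$$
\|r^{k+1}\|^2\le\|a^{k+1}-b^k\|^2+\|(\Gamma-I)r^k\|^2.
$$

*Proof.* Let $\delta=b^{k+1}-b^k$. Use (3.4) at index $k$ with $y=y^k$, and at index $k-1$ with $y=y^{k+1}$:
$$
\begin{aligned}
g(y^{k+1})-g(y^k)-\langle u^k,\delta\rangle&\le\tfrac12\big(\|a^{k+1}-b^k\|^2-\|\delta\|^2-\|r^{k+1}\|^2\big),\\
g(y^k)-g(y^{k+1})+\langle u^{k-1},\delta\rangle&\le\tfrac12\big(\|\delta-r^k\|^2-\|\delta\|^2-\|r^k\|^2\big)=-\langle r^k,\delta\rangle.
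\end{aligned}
$$
Since $u^k-u^{k-1}=\Gamma r^k$, adding these gives
$$
\|r^{k+1}\|^2-\|a^{k+1}-b^k\|^2\le2\langle(\Gamma-I)r^k,\delta\rangle-\|\delta\|^2\le\|(\Gamma-I)r^k\|^2. \qquad ∎
$$

For $k\ge1$, define
$$
E^k(u)=\tfrac12\big(\|b^k-b^*\|^2+\|u^k-u\|_{\Gamma^{-1}}^2+\|(\Gamma-I)r^k\|^2\big),\qquad Q=2I-\Gamma-(\Gamma-I)^2.
$$
On block $i$, the operator $Q$ is multiplication by $1+\gamma_i-\gamma_i^2$. It is thus positive definite for $\gamma_1,\gamma_2\in(0,\varphi)$.

**Lemma 3.3.** *For every $u\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ and $K\ge1$,*
$$
\sum_{k=1}^K\Big(\Delta^{k+1}+\langle u,r^{k+1}\rangle+\tfrac12\|r^{k+1}\|_Q^2\Big)\le E^1(u). \tag{3.5}
$$

*Proof.* Add (3.3) and (3.4) with $(x,y)=(x^*,y^*)$ and $a=b=b^*$. The terms $\|b^*-a^{k+1}\|^2$ cancel, leaving
$$
\Delta^{k+1}+\langle u^k,r^{k+1}\rangle\le\tfrac12\big(\|b^k-b^*\|^2-\|b^{k+1}-b^*\|^2-\|a^{k+1}-b^k\|^2-\|r^{k+1}\|^2\big). \tag{3.6}
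$$
Expanding the square of $u^{k+1}-u=(u^k-u)+\Gamma r^{k+1}$ gives
$$
\langle u-u^k,r^{k+1}\rangle=\tfrac12\big(\|u^k-u\|_{\Gamma^{-1}}^2-\|u^{k+1}-u\|_{\Gamma^{-1}}^2+\|r^{k+1}\|_\Gamma^2\big). \tag{3.7}
$$
Add (3.6) and (3.7), and bound $-\|a^{k+1}-b^k\|^2$ by Lemma 3.2. For $k\ge1$ we obtain
$$
\Delta^{k+1}+\langle u,r^{k+1}\rangle\le E^k(u)-E^{k+1}(u)-\tfrac12\|r^{k+1}\|_Q^2.
$$
Sum over $k$ and use $E^{K+1}(u)\ge0$. ∎

The last lemma is the usual saddle point property of a KKT point.

**Lemma 3.4.** *Under Assumption 1, $\Delta(x,y)+\langle u^*,a-Dy\rangle\ge0$ for all $(x,a)\in Z$ and all $y$.*

*Proof.* Since $u_1^*\ge0$, the two inclusions in Assumption 1 show that $0$ is a subgradient at $(x^*,y^*)$ of
$$
\Delta(x,y)+\beta_1(u_1^*)^\top\big(h(x)-By\big)+\beta_2(u_2^*)^\top(Ax+Cy-d).
$$
This function vanishes at $(x^*,y^*)$, so it is nonnegative. Replacing $h(x)$ by $a_1\ge h(x)$ cannot decrease it. ∎

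Both theorems now follow from (3.5).

**Theorem 3.5 (Convergence to Optimality).** *Suppose Assumption 1 holds, $\beta_1,\beta_2>0$, and $\gamma_1,\gamma_2\in(0,\varphi)$. Then the iterates of Algorithm 1 satisfy*
$$
\big|[h(x^k)-By^k]_+\big|+|Ax^k+Cy^k-d|\to0,\qquad f(x^k)+g(y^k)\to f(x^*)+g(y^*).
$$

*Proof.* The numbers $\Delta^k+\langle u^*,r^k\rangle$ are nonnegative by Lemma 3.4, and so are the numbers $\|r^k\|_Q^2$. By (3.5) with $u=u^*$, both sequences are summable and hence tend to zero. As $Q$ is positive definite, $r^k\to0$, and therefore $\Delta^k\to0$. The feasibility claim follows from (3.1). ∎

**Theorem 3.6 (Convergence Rate).** *Under the hypotheses of Theorem 3.5, choose any $\rho_i>|u_i^*|$ for $i=1,2$. Put*
$$
\mu=\min_{i}\beta_i(\rho_i-|u_i^*|),\qquad \nu=\max_i\beta_i|u_i^*|,\qquad e=\sum_{i=1}^2\frac{\beta_i}2\Big(1-\frac1{\gamma_i}\Big)^2|u_i^1-u_i^0|^2,
$$
$$
M=\sum_{i=1}^2\frac{\beta_i}{2\gamma_i}\big(|u_i^1|+\rho_i\big)^2+\frac{\beta_1}2|By^1-By^*|^2+\frac{\beta_2}2|Cy^1-Cy^*|^2+e.
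$$
*Then for every $K\ge1$, the averages $(\bar x,\bar y)=\frac1K\sum_{k=1}^K(x^{k+1},y^{k+1})$ satisfy*
$$
\big|[h(\bar x)-B\bar y]_+\big|+|A\bar x+C\bar y-d|\le\frac M{\mu K},\qquad -\frac{\nu M}{\mu K}\le\Delta(\bar x,\bar y)\le\frac MK. \tag{3.8}
$$

*Proof.* Let $\bar a=\frac1K\sum_{k=1}^Ka^{k+1}$ and $\bar r=\bar a-D\bar y$. By convexity, $(\bar x,\bar a)\in Z$, and (3.5) gives
$$
\Delta(\bar x,\bar y)+\langle u,\bar r\rangle\le E^1(u)/K.
$$
Maximize both sides over $|u_1|\le\rho_1$ and $|u_2|\le\rho_2$. Since $e=\frac12\|(\Gamma-I)r^1\|^2$, the maximum of $E^1(u)$ is $M$. This proves the first inequality below, and Lemma 3.4 gives the second:
$$
\Delta(\bar x,\bar y)+\sum_i\beta_i\rho_i|\bar r_i|\le\frac MK,\qquad \Delta(\bar x,\bar y)+\sum_i\beta_i|u_i^*|\,|\bar r_i|\ge0.
$$
Subtracting yields $\mu(|\bar r_1|+|\bar r_2|)\le M/K$, which proves the feasibility bound by (3.1). The same two inequalities give $-\nu(|\bar r_1|+|\bar r_2|)\le\Delta(\bar x,\bar y)\le M/K$, and the objective bounds follow. ∎

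This proof uses only that $Q$ is positive semidefinite. Theorem 3.6 therefore also holds when a step size equals $\varphi$, in line with the linear case [11].

**Remark 3.7 (The rate constant).** Theorem 3.4 of [16] states (3.8) with $M$ replaced by $\widehat M=M-e+c_1c_3$, where
$$
c_1=\max_i\frac{\beta_i}2\Big(1-\frac1{\gamma_i}\Big)^2,\qquad c_2=\min_i\frac{\beta_i(1+\gamma_i-\gamma_i^2)}{2\gamma_i^2},
$$
$$
c_3=\frac1{c_2}\Big(\tfrac12\|u^1-u^*\|_{\Gamma^{-1}}^2+\tfrac12\|b^1-b^*\|^2+c_1\sum_i|u_i^1-u_i^0|^2\Big).
$$
The proof there bounds
$$
S_K=\sum_{k=1}^K\sum_i\frac{\beta_i}2\Big(1-\frac1{\gamma_i}\Big)^2|u_i^k-u_i^{k-1}|^2
$$
by $c_1c_3$. However, $c_3$ is shown to control only the increments with $k\ge2$, and the term with $k=1$ is exactly $e$. The constant that this argument establishes is thus $\widehat M+e=M+c_1c_3$, and Theorem 3.6 improves it by $c_1c_3$.

On any run for which the step $S_K\le c_1c_3$ is valid, we have $e\le c_1c_3$, so Theorem 3.6 implies the printed bounds. These bounds also hold whenever $\gamma_1,\gamma_2\le1$. In that case $\|r\|_\Gamma\le\|r\|$, so (3.6) and (3.7) telescope without Lemma 3.2 and give (3.8) with $M-e$ in place of $M$. For larger step sizes the printed bounds can fail, as the next section shows.

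## 4. Numerical Results

The two examples below can be checked by hand and are not used in Section 3. In both, all variables are scalars, and
$$
h=0,\quad B=0,\quad A=1,\quad C=-1,\quad d=0,\qquad(\beta_1,\gamma_1)=(100,1),\quad(\beta_2,\gamma_2)=(1,\tfrac65).
$$
We take $u_1^0=u_1^*=0$ and $\rho_1=\frac1{100}$, so that $s^k=u_1^k=0$ throughout. The solution is $x^*=y^*=0$. Here $c_1=\frac1{72}$ and $c_2=\frac{19}{72}$, which gives
$$
\widehat M=\tfrac1{200}+\tfrac5{12}\big(|u_2^1|+\rho_2\big)^2+\tfrac12|y^1|^2+\tfrac1{19}\Big(\tfrac5{12}|u_2^1-u_2^*|^2+\tfrac12|y^1|^2+\tfrac1{72}|u_2^1-u_2^0|^2\Big).
$$
Let $T(t)=\operatorname{sign}(t)[\,|t|-1\,]_+$ denote soft thresholding.

### 4.1. The feasibility bound and the lower objective bound

Let $\tau=\frac1{100}$, $f(x)=-\tau x$ and $g(y)=|y|+\tau y$, so that $u_2^*=\tau$. The primal updates are
$$
x^{k+1}=y^k-u_2^k+\tau,\qquad y^{k+1}=T(y^k).
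$$
Starting from $y^0=2$ and $u_2^0=6+\tau$, we get $(x^1,y^1,u_2^1)=(-4,1,\tau)$ and $(x^2,y^2)=(1,0)$. With $\rho_2=1+\tau$, we have $\mu=1$, $\nu=\tau$, and
$$
\widehat M=\tfrac1{200}+\tfrac5{12}(1.02)^2+\tfrac12+\tfrac1{19}<0.992.
$$
At $K=1$, the constraint violation is $1>\widehat M$, and the objective error is $-\tau<-\tau\widehat M$. Both printed bounds fail.

### 4.2. The upper objective bound

Let $f=\iota_{[0,\infty)}$ and $g(y)=|y|$, and take $u_2^*=0$. The primal updates are
$$
x^{k+1}=[y^k-u_2^k]_+,\qquad y^{k+1}=T\big(\max\{y^k,u_2^k\}\big)\ge y^k-1.
$$
Starting from $y^0=0$ and $u_2^0=-500$, we get $(x^1,y^1,u_2^1)=(500,0,100)$ and $y^2=99$. Hence $y^{k+1}\ge100-k$ for $k\ge1$, and at $K=100$ we have $\Delta(\bar x,\bar y)=|\bar y|\ge49.5$. With $\rho_2=1$, however,
$$
\widehat M=\tfrac1{200}+\tfrac5{12}\cdot101^2+\tfrac1{19}\big(\tfrac5{12}\cdot10^4+5000\big)<4733.
$$
Thus $\widehat M/K<47.33$, and the printed upper bound fails.

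## 5. Concluding Remarks

Once the inequality constraint is absorbed into a convex set, the primal updates of NL-ADMM become two proximal steps in a common space. Four applications of the three-point inequality give the sum (3.5), which contains both the convergence theorem and the ergodic rate. The golden ratio enters only through the positivity of $I+\Gamma-\Gamma^2$. The proof of Theorem 3.5 therefore applies unchanged when each constraint has its own dual step size in $(0,\varphi)$.
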